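\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Herm}{\mathcal H}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\opn}[1]{\left\|#1\right\|_{S_\infty}}
\newcommand{\iprod}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\ballone}{\mathbf B_{\ell_1^d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\title[Taylor's formula is enough]{Local-to-global estimates of combinatorial convexity. Taylor's formula is enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ivanov proved that if any $k$ of a family of bounded linear measurements are consistent with a $d\times d$ density matrix, then all of them are consistent with one density matrix up to an additional error $21\sqrt{\ln d/k}$.
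We give a short proof, with $5/2$ in place of $21$, that uses only the diagonalization of Hermitian matrices and Taylor's formula for the scalar exponential.

The same argument gives his two companion results: the local-to-global estimate for Chebyshev regression, now without enlarging the $\ell_1$ ball, and the deterministic additive Johnson--Lindenstrauss sketch.
\end{abstract}

\maketitle

\section{Introduction}

In the classical theorems of Helly and Carath\'eodory, the number of sets or points one has to look at is dictated by the dimension.
Adiprasito, B\'ar\'any, Mustafa, and Terpai~\cite{ABMT20} showed that in a Euclidean space this number may be any $k$, provided that one accepts an error of order $1/\sqrt k$.
For the norms of $\ell_1^d$ and $\ell_\infty^d$ and their matrix analogues, the dimension reappears in the error through a factor $\sqrt{\ln d}$.
Ivanov~\cite{Iva26a} obtained three theorems of this kind, and Ivanov and Kadets~\cite[Section~10]{IK26} showed that the dependence on $d$ in the underlying Helly and Carath\'eodory bounds cannot be removed.

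The purpose of this note is to prove the three theorems from first principles.
We state them, compare the available arguments, and then derive everything from one elementary inequality for traces.

\subsection{The three applications}

Put $[m]=\{1,\dots,m\}$, and let $\abs{\cdot}$ denote the Euclidean norm.
The first result says that a few well-chosen samples determine the mutual distances between bounded signals up to a small additive error.

\begin{thm}[Sketching of signals]\label{thm:sketch}
Let $f_1,\dots,f_n$, $n\ge2$, be measurable functions from a probability space $(\Omega,\mu)$ to $[-1,1]$.
Let $\varepsilon\in(0,1)$ and $k=\lceil 200\,\varepsilon^{-2}\ln n\rceil$.
Then there are $\omega_1,\dots,\omega_k\in\Omega$ such that the linear map
$\Enc(f)=k^{-1/2}\bigl(f(\omega_1),\dots,f(\omega_k)\bigr)$ satisfies
\[
\abs{\,\abs{\Enc(f_i)-\Enc(f_j)}^2-\int_\Omega (f_i-f_j)^2\,\mathrm d\mu\,}\le\varepsilon
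\qquad\text{for all } i,j\in[n].
\]
\end{thm}

This contains \cite[Theorems~1.1 and~6.1]{Iva26a}; for the former, take $\Omega=[0,1]^d$ and decode by the squared Euclidean distance.
The mere existence of the points is immediate from Hoeffding's inequality and the union bound.
As in~\cite{Iva26a}, we select them deterministically, one at a time.

The second result concerns minimizing the largest residual of a linear system over a multiple of the unit ball $\ballone$ of $\ell_1^d$.

\begin{thm}[Chebyshev regression]\label{thm:chebyshev}
Let $d\ge2$, $k\in[m]$, $R>0$, and $r\ge0$. Let $a_i\in[-1,1]^d$ and $b_i\in\R$ for $i\in[m]$.
If any $k$ of the inequalities $\abs{\iprod{a_i}{x}-b_i}\le r$ have a common solution in $R\ballone$, then some $x\in R\ballone$ satisfies
\[
\max_{i\in[m]}\abs{\iprod{a_i}{x}-b_i}\le r+4R\sqrt{\frac{\ln d}{k}}.
\]
\end{thm}

In \cite[Theorem~1.2]{Iva26a} the constant is $21$, and $x$ is found only in the larger ball $eR\ballone$.

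The third result is the main one: it implies the second, and it is the only one that involves non-commuting matrices.
Let $\Herm_d$ be the space of Hermitian $d\times d$ matrices, with inner product $\iprod AB=\Tr(AB)$ and operator norm $\opn{\cdot}$.
Its positive semidefinite elements of trace one are called \emph{density matrices}.

\begin{thm}[Quantum feasibility]\label{thm:quantum}
Let $d\ge2$, $k\in[m]$, and $t\ge0$. Let $A_i\in\Herm_d$ with $\opn{A_i}\le1$ and $b_i\in\R$ for $i\in[m]$.
If any $k$ of the inequalities $\abs{\iprod{A_i}{\rho}-b_i}\le t$ are satisfied by a common density matrix, then some density matrix $\rho$ satisfies
\[
\max_{i\in[m]}\abs{\iprod{A_i}{\rho}-b_i}\le t+\frac52\sqrt{\frac{\ln d}{k}}.
\]
\end{thm}

This is \cite[Theorem~1.3]{Iva26a}, where $d\ge3$ and the constant is $21$.

\subsection{Earlier arguments}

We know of three routes to Theorem~\ref{thm:quantum}. Each relies on a separate theorem of matrix analysis.

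\begin{itemize}
\item The original proof~\cite{Iva26a} passes from the trace norm to a nearby Schatten norm.
It then combines the uniform convexity inequality of Ball, Carlen, and Lieb~\cite{BCL94} with the Helly theorem for uniformly convex spaces~\cite{Iva25}.

\item In~\cite{Iva26b}, Helly-type bounds are reduced by subdifferential calculus to Maurey's sampling lemma in the dual space.
For matrices one then needs the type~$2$ constant of the operator norm, that is, the non-commutative Khintchine inequality.
The greedy substitute for sampling in~\cite{Iva26c} uses Lieb's concavity theorem or the Golden--Thompson inequality.

\item The closest route is implicit in the literature on \emph{matrix multiplicative weights} \cite{TRW05,AK16}.
In particular, Aaronson, Chen, Hazan, Kale, and Nayak \cite[Section~3.3]{ACHKN18} learn a quantum state by applying this update to violated measurements.
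The update is usually analyzed with the Golden--Thompson inequality.
Alternatives are the strong concavity of the von Neumann entropy and Nesterov's bound on the Hessian of $\ln\Tr e^X$~\cite{Nes07}.
\end{itemize}

We borrow the iteration from the third route and claim no novelty for it.
Our point is that the theorem of matrix analysis can be dropped.
If the remainder in Taylor's formula is bounded using \emph{both} endpoints, the resulting scalar inequality passes to non-commuting matrices by a single summation, and this is all that the iteration needs.
We use no duality, no random sampling, no product formula, and no derivative of a matrix function.
The whole proof of Theorem~\ref{thm:quantum} consists of Lemma~\ref{lem:taylor}, Lemma~\ref{lem:greedy}, and one paragraph in Section~\ref{sec:quantum}.

\section{Definitions and Taylor's formula for traces}

If $X\in\Herm_d$ has an orthonormal eigenbasis $u_1,\dots,u_d\in\C^d$ with eigenvalues $x_1,\dots,x_d$, then $e^X=\sum_i e^{x_i}u_iu_i^*$.
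Thus $e^X/\Tr e^X$ is a density matrix.
For any density matrix $\sigma$, the number $\iprod X\sigma=\sum_i x_i\,u_i^*\sigma u_i$ is a convex combination of the $x_i$. Hence
\begin{equation}\label{eq:average}
\abs{\iprod X\sigma}\le\opn X
\qquad\text{and}\qquad
\iprod X\sigma\le\max_i x_i\le\ln\Tr e^X.
\end{equation}

Taylor's formula with the Lagrange remainder gives
\begin{equation}\label{eq:scalar}
e^y\le e^x+(y-x)e^x+\frac{(y-x)^2}{2}\,(e^x+e^y)
\qquad\text{for all } x,y\in\R,
\end{equation}
because $e^\xi\le e^x+e^y$ for $\xi$ between $x$ and $y$.
Here is the matrix version.

\begin{lem}\label{lem:taylor}
If $X,Y\in\Herm_d$ and $\opn{Y-X}\le\eta$, then
\[
\Tr e^Y\le\Tr e^X+\iprod{Y-X}{e^X}+\frac{\eta^2}{2}\left(\Tr e^X+\Tr e^Y\right).
\]
\end{lem}

\begin{proof}
Take orthonormal bases with $Xu_i=x_iu_i$ and $Yv_j=y_jv_j$, and put $w_{ij}=\abs{u_i^*v_j}^2$.
Every row and every column of $(w_{ij})$ sums to one.
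Let $D=Y-X$.
Expanding $Du_i=Yu_i-x_iu_i$ in the basis $(v_j)$, we get
\[
\sum_j w_{ij}(y_j-x_i)=u_i^*Du_i,
\qquad
\sum_j w_{ij}(y_j-x_i)^2=\abs{Du_i}^2\le\eta^2.
\]
Expanding $Dv_j=y_jv_j-Xv_j$ in the basis $(u_i)$, we get
\[
\sum_i w_{ij}(y_j-x_i)^2=\abs{Dv_j}^2\le\eta^2.
\]
Now write \eqref{eq:scalar} for $x=x_i$ and $y=y_j$, multiply by $w_{ij}$, and sum over $i$ and $j$:
\[
\sum_j e^{y_j}\le\sum_i e^{x_i}+\sum_i e^{x_i}\,u_i^*Du_i
+\frac{\eta^2}{2}\Bigl(\sum_i e^{x_i}+\sum_j e^{y_j}\Bigr).
\]
This is the required inequality.
\end{proof}

\begin{rem}
Summing a scalar inequality with the weights $w_{ij}$ is the classical device behind the generalized Klein inequality \cite[Proposition~3]{Pet94}.
Mackey, Jordan, Chen, Farrell, and Tropp used that inequality to obtain their mean value trace inequality \cite[Lemma~3.4]{MJCFT14}, a close relative of Lemma~\ref{lem:taylor} that also involves both endpoints.
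\end{rem}

\section{The greedy iteration}

The next lemma is the regret bound for matrix multiplicative weights (cf.~\cite{AK16}), with a slightly larger constant than the usual one.
The dimension enters only as the trace of the identity matrix.

\begin{lem}\label{lem:greedy}
Let $d\ge2$ and $k\ge1$.
Suppose that a matrix $B(\rho)\in\Herm_d$ with $\opn{B(\rho)}\le1$ is assigned to each density matrix $\rho\in\Herm_d$.
Then there are density matrices $\rho_1,\dots,\rho_k$ such that
\[
\frac1k\sum_{s=1}^k\iprod{B(\rho_s)}{\sigma-\rho_s}\le\frac52\sqrt{\frac{\ln d}{k}}
\qquad\text{for every density matrix }\sigma.
\]
\end{lem}

\begin{proof}
Put $\eta=\sqrt{(\ln d)/k}$.
By \eqref{eq:average}, each summand is at most $2$, so we may assume that $\eta\le1$.
Starting from $X_1=0$, define
\[
Z_s=\Tr e^{X_s},
\qquad
\rho_s=e^{X_s}/Z_s,
\qquad
X_{s+1}=X_s+\eta B(\rho_s).
\]
Lemma~\ref{lem:taylor}, applied to $X_s$ and $X_{s+1}$, reads
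\[
\Bigl(1-\frac{\eta^2}{2}\Bigr)Z_{s+1}\le\Bigl(1+\eta\iprod{B(\rho_s)}{\rho_s}+\frac{\eta^2}{2}\Bigr)Z_s.
\]
Since $(1-\eta^2/2)^{-1}\le1+\eta^2$ and $1+x\le e^x$, it follows that
\[
\ln Z_{s+1}-\ln Z_s\le\eta\iprod{B(\rho_s)}{\rho_s}+\frac32\eta^2.
\]
Sum over $s\in[k]$, and use \eqref{eq:average} together with $\ln Z_1=\ln d=k\eta^2$:
\[
\eta\sum_{s=1}^k\iprod{B(\rho_s)}{\sigma}
=\iprod{X_{k+1}}{\sigma}
\le\ln Z_{k+1}
\le\eta\sum_{s=1}^k\iprod{B(\rho_s)}{\rho_s}+\frac52k\eta^2.
\]
It remains to divide by $k\eta$.
\end{proof}

\section{Taylor's formula is enough. A Carath\'eodory-type result}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
For $i<j$, the function
\[
g_{ij}=\frac14\Bigl((f_i-f_j)^2-\int_\Omega(f_i-f_j)^2\,\mathrm d\mu\Bigr)
\]
has mean zero and takes values in $[-1,1]$.
Let $G(\omega)$ be the diagonal matrix of order $n(n-1)$ whose diagonal lists all the numbers $\pm g_{ij}(\omega)$.
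For each density matrix $\rho$ of this order, the function $\omega\mapsto\iprod{G(\omega)}{\rho}$ has mean zero, so it is non-positive at some point $\omega(\rho)$.

Apply Lemma~\ref{lem:greedy} with $B(\rho)=G(\omega(\rho))$, and put $\omega_s=\omega(\rho_s)$.
Since $\iprod{G(\omega_s)}{\rho_s}\le0$, every density matrix $\sigma$ satisfies
\[
\frac1k\sum_{s=1}^k\iprod{G(\omega_s)}{\sigma}\le\frac52\sqrt{\frac{2\ln n}{k}}\le\frac\varepsilon4.
\]
Letting $\sigma$ run over the projections onto the coordinate axes, we obtain
$\abs{\frac4k\sum_s g_{ij}(\omega_s)}\le\varepsilon$ for all $i<j$, which is the assertion.
\end{proof}

\section{Taylor's formula is enough. Helly-type results}

\subsection{Chebyshev regression}

This is the diagonal case of Theorem~\ref{thm:quantum}, which is proved in the next subsection.

\begin{proof}[Proof of Theorem~\ref{thm:chebyshev}]
For $\rho\in\Herm_{2d}$, define $x(\rho)\in\R^d$ by
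\[
x(\rho)_l=R\,(\rho_{l,l}-\rho_{d+l,d+l}),\qquad l\in[d].
\]
This linear map sends the set of density matrices onto $R\ballone$.
Indeed, the image lies in the ball because the diagonal of a density matrix is a probability vector, and it is a convex set containing all vertices of the ball.

The matrices $A_i=\diag(a_i,-a_i)\in\Herm_{2d}$ satisfy $\opn{A_i}\le1$ and $\iprod{a_i}{x(\rho)}=R\iprod{A_i}{\rho}$.
So Theorem~\ref{thm:quantum} applies with targets $b_i/R$ and tolerance $t=r/R$.
It yields a point $x=x(\rho)\in R\ballone$ with
\[
\max_{i\in[m]}\abs{\iprod{a_i}{x}-b_i}
\le r+\frac52R\sqrt{\frac{\ln(2d)}{k}}
\le r+4R\sqrt{\frac{\ln d}{k}},
\]
where we used $\ln(2d)\le2\ln d$.
\end{proof}

\begin{rem}
The statement of \cite[Theorem~1.2]{Iva26a} does not explicitly exclude $d=1$, where the error term vanishes.
In that case it holds for $k\ge2$, since finitely many pairwise intersecting subintervals of $[-R,R]$ have a common point.
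It fails for $k=1$, as the equations $x=1$ and $x=-1$ show.
\end{rem}

\subsection{Quantum feasibility}\label{sec:quantum}

At each step we respond to the constraint with the largest residual.

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
Put $F(\rho)=\max_{i\in[m]}\abs{\iprod{A_i}{\rho}-b_i}$.
For each density matrix $\rho$, choose an index $i=i(\rho)$ and a sign $\theta=\theta(\rho)$ with $F(\rho)=\theta\,(b_i-\iprod{A_i}{\rho})$, and set $B(\rho)=\theta A_i$.
Let $\rho_1,\dots,\rho_k$ be given by Lemma~\ref{lem:greedy}.
The indices $i(\rho_1),\dots,i(\rho_k)$ lie in a $k$-element subset of $[m]$, so some density matrix $\sigma$ satisfies all the corresponding constraints with tolerance $t$.
For each $s$, writing $i=i(\rho_s)$ and $\theta=\theta(\rho_s)$, we have
\[
\iprod{B(\rho_s)}{\sigma-\rho_s}
=\theta\,(b_i-\iprod{A_i}{\rho_s})+\theta\,(\iprod{A_i}{\sigma}-b_i)
\ge F(\rho_s)-t.
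\]
By Lemma~\ref{lem:greedy}, the average of the left-hand sides is at most $\frac52\sqrt{(\ln d)/k}$.
Hence one of the $\rho_s$ is the required density matrix.
\end{proof}

\begin{rem}
The construction of $\rho_1,\dots,\rho_k$ does not use the local solutions, and the hypothesis is invoked for just one $k$-element subset.
If the $A_i$ are real symmetric, then so are the $\rho_s$ produced by the iteration, so the theorem also holds over $\R$.
\end{rem}

\end{document}
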